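# Locally Learned Rule Patches Are Globally Near-Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competitive learning places the rule patches of an adaptive fuzzy system by vector quantization. In general it finds at best a local minimum of the quantization error. We prove that a local minimum is good enough in every sufficiently high dimension. Let the data have a positive Lipschitz density on a box in $\mathbb R^d$ with $d\ge d_0$, where $d_0$ is an absolute constant. Suppose that none of the $v$ quantization vectors can lower the mean-squared error by a small move of its own. Then the error is at most $Cv^{-2/d}$, the order of the global minimum. The constant depends on the dimension, the box, and the density, but not on $v$. Every patch has radius $v^{-(1\pm d^{-1/10})/d}$ up to constants, and the learned rules approximate the conditional mean uniformly. The proof shows that a stable quantizer in high dimension behaves like a fluid: it supports almost no shear stress.**

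## I. Rule Learning as Vector Quantization

An adaptive fuzzy system learns its rules by spreading quantization vectors through the input-output space. Each vector claims the data nearest to it. That cell becomes a rule patch. The system approximates well if all the patches are small.

Kosko [1] proved that small patches give uniform approximation. He then argued that enough vectors learn any sampled continuous function once they settle at the centroids of their cells. The centroid condition does not suffice. Let $X$ be uniform on $[-1,1]$ and $Y=X^2$. Put the vectors on the vertical axis at the levels of an optimal scalar quantizer of $Y$. Every vector is a centroid, but all rules have the same if-part. Smooth densities fail too. Evenly spaced vectors along a midline of the uniform unit cube are centroids, and their error stays above $(d-1)/12$.

The second example is a saddle point. So the real question concerns stable equilibria. Can a local minimum crowd almost all its vectors into one region and starve the rest? Rules cost the most in high dimension, and waste matters most there. We show that in high dimension a local minimum wastes at most a constant factor.

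The classical theory treats global minima. Zador [2] found their error order $v^{-2/d}$. Gruber [3] and Choksi and Lu [4] bounded their cells by deleting a vector and inserting it far away. Swap-based guarantees for $k$-means [5] also use distant moves. A local minimum gives no control over such moves. In one dimension, log-concave densities have a unique local minimum [6]. In general, limits of Lloyd's algorithm are nondegenerate [7], but that does not bound their error. The closest result we know is due to Mérigot, Santambrogio, and Sarrazin [8]. They constrain the cells to have equal mass and obtain error $O(v^{-1/d})$ after one Lloyd step from well-separated vectors. We assume neither equal masses nor separation.

The proof has three parts. A monotonicity formula first shows that all cells shrink. The Gaussian multi-bubble theorem [9] then gives a lower bound on the surface area of the tessellation. Stability gives an upper bound. In high dimension the two bounds nearly meet, and this forces the quantization noise to be almost white. Zamir and Feder [10] proved whiteness for optimal lattice quantizers by deforming the whole lattice. We get approximate whiteness from moves of one vector. Last, white noise means isotropic stress, and an isotropic stress in equilibrium cannot sustain large differences in cell size.

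## II. Stable Quantizers

Let $\Omega\subset\mathbb R^d$ be a closed box with $d\ge2$. Let $\rho$ be a positive Lipschitz probability density on $\Omega$. A quantizer is a set of distinct vectors $m_1,\dots,m_v\in\Omega$. Write $V_i$ for the Voronoi cell of $m_i$ in $\Omega$. Put

$$z(x)=x-m_i\ \ (x\in V_i),\qquad \delta=|z|,\qquad D=\int_\Omega\delta^2\rho .$$

The cell has mass $w_i=\int_{V_i}\rho$ and radius $R_i=\max_{V_i}|x-m_i|$.

Call the quantizer *stable* if each $m_i$ locally minimizes $D$ while the other vectors stay fixed. Every local minimum of $D$ is stable. Constants $c,C>0$ and the relation $\asymp$ depend only on $d$, $\Omega$, and $\rho$ unless we say otherwise. The norm of a matrix is its Frobenius norm.

*Theorem:* There is an absolute constant $d_0$ such that for $d\ge d_0$ every stable quantizer satisfies

$$D\le Cv^{-2/d}. \tag{1}$$

So its error is at most a constant times the least error of any $v$ vectors. With $\eta=d^{-1/10}$, every cell satisfies

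$$c\,v^{-(1+\eta)/d}\le R_i\le C\,v^{-(1-\eta)/d}. \tag{2}$$

The proof occupies Sections II–VI. We do not compute $d_0$, and the value that the proof gives is very large.

Stability puts $m_i$ at the $\rho$-centroid of $V_i$. It also gives the usual second-order condition. Move $m_i$ by $te$ with $|e|=1$. Keeping the old cells raises $D$ by $t^2w_i$. The facet shared with $V_j$ moves by $t(z\cdot e)/|m_i-m_j|+O(t^2)$. Reassigning the swept points lowers $D$ by $t^2(z\cdot e)^2\rho/|m_i-m_j|+o(t^2)$ per unit area. Apply this on compact parts of the open facets and then exhaust the facets. Since $|m_i-m_j|=2z\cdot\nu$ for the outer normal $\nu$, we get

$$\int_{\partial V_i\setminus\partial\Omega}\frac{(z\cdot e)^2}{2\,z\cdot\nu}\,\rho\,dS\le w_i. \tag{3}$$

The proof uses only (3) and the centroid condition.

*Lemma 1:* Each cell of a stable quantizer contains the ball $B(m_i,cR_i)$.

*Proof:* Sum (3) over an orthonormal basis and use $z\cdot\nu\le|z|$. This gives $\int_{\partial V_i\setminus\partial\Omega}|z|\,dS\le C|V_i|$. So $|z|1_{V_i}$ has $BV(\Omega)$ norm at most $C|V_i|$. The Sobolev and Hölder inequalities give $\int_{V_i}|z|\le C|V_i|^{1+1/d}$.

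Shrink $V_i$ by the factor $1/4$ toward its farthest point from $m_i$. The image lies in $V_i$ by convexity, and $|z|\ge R_i/2$ on it. Hence $R_i\le C|V_i|^{1/d}$. A slab of width $cR_i$ therefore holds at most half the mass of $V_i$ if $c$ is small. So the centroid lies at distance at least $cR_i/2$ from every supporting hyperplane. $\square$

Extend the vectors and the density to $\mathbb R^d$ by repeated reflection in the faces of $\Omega$. Call the reflecting hyperplanes *mirrors*. The new Voronoi cells are the reflected cells. The centroid condition persists, and $\rho$ is periodic and Lipschitz.

Let $h(x)$ be the distance from $x$ to the second-nearest vector. This function is 1-Lipschitz. Lemma 1 gives $h\asymp R_i$ on $V_i$ and $|V_i|\asymp R_i^d$. So

$$D\asymp\int_\Omega h^2,\qquad v\asymp\int_\Omega h^{-d}. \tag{4}$$

## III. One Small Cell Makes All Cells Small

Write $W(x,r)=\int_{B(x,r)}h^2$. The next lemma holds in every dimension $d\geq2$.

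*Lemma 2:* There is $\theta>0$ such that every stable quantizer satisfies

$$W(x,R)\le C(R/r)^{(d+2)(1-\theta)}W(x,r)\qquad\text{for }h(x)\le r\le R, \tag{5}$$

$$h(y)\le C\,h(x)^\theta\,(h(x)+|x-y|)^{1-\theta}. \tag{6}$$

In particular $\max h\le Cv^{-\theta/d}$.

*Proof:* Put the origin at a vector $m_0$. Define

$$u(x)=|x|^2-\delta(x)^2=\max_i\,(2x\cdot m_i-|m_i|^2).$$

Then $0\le u\le|x|^2$. On $V_i$ the function $u$ is affine, its $\rho$-mean is $|m_i|^2$, and $x\cdot\nabla u=u+|m_i|^2$.

For $i\ne0$, Lemma 1 gives $R_i\le C|m_i|$. So $|x|\asymp|m_i|$ on $V_i$. If $x/2\in V_i$, then $u(x)\ge2u(x/2)+|m_i|^2$. Hence $u(x)\ge c|x|^2$ for $|x|>2R_0$.

For $t\ge R_0^2$ put

$$q_t=(t-u)_+-(t-|x|^2)_+,\qquad H(t)=\int\rho\,q_t .$$

Then $0\le q_t\le\delta^2$, and $q_t$ vanishes outside $B(0,C\sqrt t)$. The divergence theorem for the field $x\rho q_t$ gives, for almost every $t$,

$$(d+2)H-2tH'=\sum_i\Delta_i(t)-\int q_t\,x\cdot\nabla\rho, \tag{7}$$

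where

$$\Delta_i(t)=\int_{V_i\cap\{u<t\}}\rho\,(|m_i|^2-u).$$

The centroid condition makes $\Delta_i$ nonnegative, and zero outside the range of $u$ on $V_i$. Fubini's theorem and Lemma 1 give

$$\int\Delta_i\,dt=\int_{V_i}\rho\,(u-|m_i|^2)^2=4\int_{V_i}\rho\,(z\cdot m_i)^2\ge c|m_i|^2R_i^{d+2}. \tag{8}$$

The last term of (7) has size at most $C\sqrt t\,H$. So on any bounded range of $t$,

$$\frac{d}{dt}\left[\exp(-C\sqrt t)\,t^{-1-d/2}H\right]\le-c\,t^{-2-d/2}\sum_i\Delta_i . \tag{9}$$

Let $C_1R_0\le r\le R\le2\operatorname{diam}\Omega$ with $C_1$ large. On each cell that meets $\{r<|x|<R\}$ we have $u\asymp|m_i|^2$, and so $cr^2\le u\le CR^2$. Integrate (9) from $t=c'r^2$ to $t=CR^2$. Choose $c'$ so small that the initial $q_t$ is supported in $B(0,r)$. Then (8) gives

$$\int_{r<|x|<R}\frac{h^2}{|x|^{d+2}}\le C\,b(r),\qquad b(r)=\frac{W(0,r)}{r^{d+2}}.$$

This bound improves itself, as in the theory of Hardy weights [11]. Put $G(r)=b(R)+\int_r^Rb(s)\,ds/s$. Integration by parts gives $G(r)\le Cb(r)=-CrG'(r)$. Hence

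$$b(R)=G(R)\le(r/R)^{1/C}G(r)\le C(r/R)^{1/C}b(r).$$

This is (5) for the stated center and range.

A ball $B(x,r)$ with $r\ge Ch(x)$ lies between balls of radii $r/2$ and $2r$ about the vector nearest to $x$. For $h(x)\le r\le Ch(x)$ we have $W(x,r)\asymp h(x)^{d+2}$. For $r\ge\operatorname{diam}\Omega$ we have $W(x,r)\asymp r^dD$. These facts extend (5) to all centers and radii if we take $\theta\le2/(d+2)$.

For (6) put $R=h(x)+|x-y|\ge h(y)$. Then $h\ge h(y)/2$ on $B(y,h(y)/2)\subset B(x,2R)$. So $h(y)^{d+2}\le CW(x,2R)$, and we apply (5) with $r=h(x)$. Last, (4) gives a point $x$ with $h(x)\le Cv^{-1/d}$. $\square$

## IV. The Surface Area of a Gaussian Partition

Let $\gamma$ be standard Gaussian measure. Let $\varphi$ and $\Phi$ be the normal density and distribution function. The *perimeter* of a finite partition is the total Gaussian area of its interfaces, each counted once.

We use the theorem of Milman and Neeman [9]. Fix positive masses $\pi_1,\dots,\pi_k$ with sum one. Let $G_1,\dots,G_k$ be independent standard normal variables. There are offsets $a_i$ such that the events "$G_i-a_i$ is largest" have probabilities $\pi_i$. This model partition has the least perimeter among Gaussian partitions with these masses. Their statement assumes dimension at least $k-1$. Adding unused coordinates extends the lower bound to every dimension.

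*Lemma 3:* Let $A_1,\dots,A_k$ be a piecewise smooth partition of $\mathbb R^d$ with perimeter $P$ and largest Gaussian mass $\pi_*$. Then for any unit vectors $u_i$,

$$\sum_i\int_{A_i}g\cdot u_i\,d\gamma(g)\le\sqrt2\,P+C\sqrt d\,\pi_*^{1/4}. \tag{10}$$

The constant $C$ is absolute.

The divergence theorem gives the bound $2P$. We need the factor $\sqrt2$.

*Proof:* The left side is at most $\sqrt d$. So we may assume that $\pi_*$ is below any given absolute constant. Define $t_0$ by $1-\Phi(t_0)=\sqrt{\pi_*}$ and put $\beta=2\varphi(t_0-1)\le C\pi_*^{1/4}$. We first prove a one-sided correlation inequality in the spirit of Szarek and Werner [12]:

$$\gamma\{g\cdot u_i\le t_i\text{ for all }i\}\ge\prod_i\Phi(t_i-\beta)\qquad\text{if all }t_i\ge t_0. \tag{11}$$

Let $K$ be the polyhedron on the left. By the divergence theorem its Gaussian barycenter $b$ is a combination of the $-u_i$ with nonnegative coefficients. So $b\cdot u_j\le0$ for some $j$.

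Drop the $j$th constraint and condition $\gamma$ on the larger polyhedron. By Prékopa's theorem the law of $g\cdot u_j$ then has density $\varphi$ times a log-concave function. So it is the law of $\Psi(G)$ with $G$ standard normal and $\Psi$ increasing and 1-Lipschitz [13].

Let $\Phi(s)$ be the conditional probability of the $j$th constraint. We may assume $s<\infty$. Then $\Psi(s)=t_j$, and

$$0\ge b\cdot u_j=E[\Psi(G)\mid G\le s]\ge t_j-s-\frac{\varphi(s)}{\Phi(s)}.$$

The function $s+\varphi(s)/\Phi(s)$ increases. So $s\ge t_0-1$, and then $s\ge t_j-\beta$. Induction on the number of constraints proves (11).

Now take the model offsets for the masses $\pi_i=\gamma(A_i)$, omitting null cells. Put

$$Z=\max_i(g\cdot u_i-a_i),\qquad Z_0=\max_i(G_i-a_i),\qquad s_0=t_0-\min_ia_i.$$

Inequality (11) gives $\Pr(Z\le s)\ge\Pr(Z_0+\beta\le s)$ for $s\ge s_0$. Hence

$$EZ\le EZ_0+\beta+E(s_0-Z_0)_+.$$

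The index with the least offset wins in the model with probability at least $(1-\Phi(t_0))\Pr(Z_0\le s_0)$. So $\Pr(Z_0\le s_0)\le\sqrt{\pi_*}$. Thus $s_0$ lies below the median of $Z_0$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z_0\le1$. So Cauchy–Schwarz gives $E(s_0-Z_0)_+\le C\pi_*^{1/4}$.

The left side of (10) is at most $EZ+\sum\pi_ia_i$. The number $EZ_0+\sum\pi_ia_i$ is the mean of the winning $G_i$. By the divergence theorem it equals $\sqrt2$ times the model perimeter. That perimeter is at most $P$ by [9]. $\square$

## V. Stable Quantizers as Fluids

The centroid condition is a balance of forces. Define a measure $T_0$ with positive semidefinite matrix values by

$$\int A:T_0=\int\rho\,\delta^2\operatorname{tr}A+2\sum_i\int_{V_i}\rho\int_0^1z\cdot A(m_i+tz)\,z\,dt\,dx .$$

This is the *stress*. Each cell contributes $\int_{V_i}\rho\,(\delta^2I+2zz^{\mathsf T})$.

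Let $\xi$ be a smooth vector field with compact support. Expand $\int\operatorname{div}(\rho\delta^2\xi)=0$. The centroid condition lets us replace $\xi(x)$ by $\xi(x)-\xi(m_i)$ in the term $\int_{V_i}\rho\,z\cdot\xi$. We get

$$\int\nabla\xi:T_0=-\int\delta^2\,\nabla\rho\cdot\xi. \tag{12}$$

We next average the stress over many cells at a scale that follows the cell size. Fix a small $\varepsilon>0$. The periodic function $\sup_y\,(h(y)/\varepsilon-\varepsilon|x-y|)$ is $\varepsilon$-Lipschitz. By (6) it is at most $C_\varepsilon h(x)$. A slight mollification gives a smooth periodic $\lambda$ with

$$|\nabla\lambda|\le\varepsilon,\qquad h/(2\varepsilon)\le\lambda\le C_\varepsilon h .$$

Let $\psi_0$ be a smooth probability density that is positive exactly on the open unit ball. Put

$$\psi_y(x)=\lambda(x)^{-d}\psi_0\!\left(\frac{y-x}{\lambda(x)}\right),\qquad T(y)=\int\psi_y(x)\,T_0(dx)\left(I+\nabla\lambda(x)\otimes\frac{y-x}{\lambda(x)}\right).$$

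Test (12) with $\xi(x+\lambda(x)w)$ and average over $w$ with density $\psi_0$. This shows that the row divergence of $T$ is $\int\psi_y\delta^2\nabla\rho$. So the *pressure* $p=\operatorname{tr}T/d$ obeys

$$|\operatorname{div}T|\le Cp,\qquad c_\varepsilon h^2\le p\le C_\varepsilon h^2. \tag{13}$$

Here we used $h\le C\varepsilon\lambda(y)$ near $y$, and $W(y,\lambda(y)/4)\ge ch(y)^{d+2}$. The field $T$ is smooth and periodic. It need not be symmetric.

Write $\tilde O(a)$ for a quantity of size at most $a(\log d)^K$ for all large $d$, with $K$ absolute. Call a quantity *negligible* if it is $O(d^{-k})$ for every $k$, with constants that depend only on $k$.

*Lemma 4:* Let $d$ be large. If $\varepsilon$ is small enough in terms of $d,\Omega,\rho$, and if $\max\lambda\le\varepsilon$, then every stable quantizer satisfies

$$|T-pI|\le\tilde O(d^{-9/8})\,p\qquad\text{everywhere.} \tag{14}$$

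*Proof:* Fix $y$ and write $\lambda=\lambda(y)$. Let $\psi$ be $\psi_y$ scaled so that $\int\psi\delta^2=1$.

*Step 1: Remove the boundary and the density.* We have $h\le C\varepsilon\lambda$ on $B(y,10\lambda)$. The doubling bound (5) shows that $\psi$ is supported in $B(y,2\lambda)$ with

$$(\max\psi+\lambda\max|\nabla\psi|)\,W(y,10\lambda)\le C.$$

So moving the argument of $\psi$ by $O(h)$ changes each normalized integral below by $O(\varepsilon)$. The density $\rho$ is constant on this ball up to a factor $1+O(\varepsilon)$.

Cells that touch a mirror also carry little weight. Take $C\varepsilon\lambda\le t\le\lambda$. Cover the part of $B(y,3\lambda)$ within distance $t$ of a mirror by balls of radius $2t$ with bounded overlap. By (5) each ball has at most $C$ times the $h^2$-mass of a nearby ball in the strip at distances between $t$ and $3t$ from the mirror. About $\log(1/\varepsilon)$ such strips are disjoint. So mirror cells carry weight $O(1/\log(1/\varepsilon))$.

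For fixed $d$, Lemma 1 bounds all the normalized cell variables below. We take $\varepsilon$ so small that all these errors are negligible, and we suppress them. Thus we use (3) with constant density and over the whole boundary of each cell. Also $T(y)$ is a positive multiple of $I+2M$, where

$$M=\int\psi\,zz^{\mathsf T},\qquad\operatorname{tr}M=1.$$

It remains to prove $|M-I/d|=\tilde O(d^{-9/8})$.

*Step 2: Estimate one cell.* Let $E_i$ be expectation on $\partial V_i$ with density $z\cdot\nu/(d|V_i|)$. A uniform point of $V_i-m_i$ has the form $U^{1/d}z$, with $z$ drawn from this law and $U$ independent and uniform on $[0,1]$. Put

$$r_i^2=E_i|z|^2,\qquad\zeta=\frac z{r_i},\qquad s=|\zeta|,\qquad\hat z=\frac z{|z|},\qquad Q=\frac{|z|}{\sqrt2\,z\cdot\nu}.$$

Then (3) becomes the matrix inequality

$$E_i[Q^2\hat z\hat z^{\mathsf T}]\preceq I/d,\qquad\text{and so}\qquad E_iQ^2\le1. \tag{15}$$

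Since $Q^2\ge1/2$, we get $E_i\hat z\hat z^{\mathsf T}\preceq2I/d$. Borell's lemma [14] gives $s$ an exponential tail with absolute constants. Hence $M_i=E_i\zeta\zeta^{\mathsf T}\preceq\tilde O(1/d)I$.

Klartag [15] proved that the uniform law on a convex body has Poincaré constant at most an absolute multiple of $\log d$ times the largest eigenvalue of its covariance. For $(V_i-m_i)/r_i$ this constant is therefore $\tilde O(1/d)$. Apply it to a quadratic form and condition on $z$ to remove $U$. For every symmetric $N$ we get

$$\operatorname{Var}_i(\zeta\cdot N\zeta)\le\tilde O(d^{-2})|N|^2,\qquad\text{and so}\qquad E_is^4=1+\tilde O(1/d). \tag{16}$$

A Poincaré inequality also gives exponential concentration for Lipschitz functions [14]. So for each unit vector $e$, outside an event of negligible probability,

$$s^2=1+\tilde O(d^{-1/2}),\qquad\hat z\cdot e=\tilde O(d^{-1/2}). \tag{17}$$

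Let $E$ be the mixture of the $E_i$ with weights $\psi(m_i)\int_{V_i}\delta^2$. Note that $\int_{V_i}\delta^2=d|V_i|r_i^2/(d+2)$. Then $M=E\zeta\zeta^{\mathsf T}$. The direction $\hat z$ has the same law under $\psi\delta^2dx$ as under $E$ weighted by $s^2$. On the union $\mathcal F$ of all facets we have, for even functions $b$,

$$\sqrt2\int_{\mathcal F}\psi\,\delta^3\,b(\nu)\,dS=(d+2)\,E[s^2Q\,b(\nu)]. \tag{18}$$

Apply the divergence theorem to $(z\cdot e)|z|^2e$ in each cell and sum. The two sides of a facet have the same $|z|$, and their values of $z$ differ by $2(z\cdot\nu)\nu$. This gives

$$E[s^2(\nu\cdot e)^2]=\frac{1+2\,e\cdot Me}{d+2}=\frac1d+\tilde O(d^{-2}). \tag{19}$$

*Step 3: Bound the surface area from below.* Fix a unit vector $e$ and $\tau\in\{0,d^{1/4}\}$. We claim that

$$E\!\left[s^2Q\sqrt{1+\tau(\nu\cdot e)^2}\right]\ge1+\frac\tau d-\frac\tau2\,e\cdot Me-\tilde O(1/d). \tag{20}$$

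Put $\Gamma=I+\tau ee^{\mathsf T}$, $L=\log d$, and $\kappa=L^2/d$. We view the tessellation through a small Gaussian window at each point $x$ that is not a vector:

$$x'=x+\kappa\,\delta(x)\,\xi,\qquad\xi=\Gamma^{1/2}g,\qquad|g|\le2\sqrt d.$$

Partition this ball of $g$'s by the cell that contains $x'$. Make the outside of the ball one more cell. It adds negligible mass and perimeter. Apply Lemma 3 with $u_i$ the unit vector along $\Gamma^{1/2}(m_i-x)$. We shall integrate (10) against $\psi(x)\delta(x)^2dx$.

We have $\kappa|\xi|=\tilde O(d^{-3/8})$. So for fixed $g$ the map $x\mapsto x'$ is a bi-Lipschitz bijection. Its Jacobian $J=1+\kappa\,\xi\cdot\nabla\delta(x)$ and the ratio $\omega=\delta(x)/\delta(x')$ lie in $[1/2,2]$.

Now regard $x'$ and $g$ as the independent variables, and let $z=z(x')$. Call the pair *good* if

$$\hat z\cdot e=\tilde O(d^{-1/2}),\qquad|g|^2\ge d/2,\qquad|g\cdot e|\le L,\qquad|g\cdot\hat z|\le L,$$

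where the first bound is the one in (17). Bad pairs have negligible weight when $x'$ has law $\psi\delta^2dx'$. The same holds for the facet measure (18), by (15) and Cauchy–Schwarz. All integrands below are bounded by a power of $d$, so we may discard bad pairs. Good pairs have $|\xi\cdot\hat z|\le2L$ and $|\xi|^2\le5d$.

Let $m$ be a vector nearest to $x$ and let $m'=x'-z$. The bound $\delta(x)\le|x-m'|$ gives

$$\omega^2\le1-2\kappa\omega\,\xi\cdot\hat z+\kappa^2\omega^2|\xi|^2.$$

Nearest vectors obey $(m'-m)\cdot(x'-x)\ge0$. So $\xi\cdot(x-m)\ge\xi\cdot(x-m')$, and this gives

$$J\ge1+\kappa\,\xi\cdot\hat z/\omega-\kappa^2|\xi|^2.$$

Thus good pairs satisfy

$$\omega\le1+\tilde O(1/d),\qquad1/J\le1+\tilde O(1/d). \tag{21}$$

Consider first the perimeter term in (10). Let $k_x(x')$ be the density of $x'$ given $x$. A facet element at $x'$ has Gaussian area $\kappa\delta(x)|\Gamma^{1/2}\nu|\,k_x(x')\,dS$. For each fixed $x'$ the change of variables from $x$ to $g$ gives $k_x(x')\,dx=d\gamma(g)/J$. So the integral of $\sqrt2P$ is, up to a negligible error,

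$$\sqrt2\,\kappa\int_{\mathcal F}\psi\,\delta^3\,|\Gamma^{1/2}\nu|\int\frac{\omega^3}{J}\,d\gamma\,dS\ \le\ \kappa d\,\bigl(1+\tilde O(1/d)\bigr)\,E\bigl[s^2Q\,|\Gamma^{1/2}\nu|\bigr]. \tag{22}$$

Here we used (18) and (21).

Consider next the left side of (10). The measure $\psi\delta^2dx\,d\gamma$ has density $\omega^2/J$ with respect to $\psi\delta^2dx'\,d\gamma$. So $\omega^2/J$ has mean one up to a negligible error. Together with the upper bounds (21), this shows that $|\omega-1|$ and $|\omega^2/J-1|$ both have mean $\tilde O(1/d)$.

Let $u$ be the unit vector of the cell that contains $x'$. Since $m'-x=\delta(x')(\kappa\omega\xi-\hat z)$, good pairs satisfy

$$g\cdot u=\frac{\kappa\omega|\xi|^2-\xi\cdot\hat z}{|\Gamma^{1/2}(\kappa\omega\xi-\hat z)|}=\bigl(\kappa\omega|\xi|^2-\xi\cdot\hat z\bigr)\Bigl(1-\frac\tau2(\hat z\cdot e)^2+\tilde O(1/d)\Bigr). \tag{23}$$

The expansion uses $\xi\cdot\Gamma\xi=\tilde O(d)$ and $\xi\cdot\Gamma\hat z=\tilde O(1)$. Both hold because $\tau\le d^{1/4}$.

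Expression (23) is $\tilde O(1)$. So replacing $\omega$ and $\omega^2/J$ by one costs $\tilde O(1/d)$ in the mean. Given $x'$, the mean of $\xi\cdot\hat z$ is zero and the mean of $|\xi|^2$ is $d+\tau$, up to negligible errors. The integral of the left side of (10) is therefore

$$\kappa(d+\tau)\Bigl(1-\frac\tau2\,e\cdot Me\Bigr)+\tilde O(1/d). \tag{24}$$

It remains to bound the error term in (10). By (23), good pairs have $g\cdot u\ge L^2/8$. So each cell in the window at $x$ has mass at most $1-\Phi(L^2/8)$ plus the probability that $g$ is bad for this $x$. That probability has negligible mean over $x$, since $\omega^2/J\le8$. Jensen's inequality shows that $\sqrt d\,\pi_*^{1/4}$ has negligible mean too. Compare (22) with (24) and divide by $\kappa d=L^2$. This proves (20).

*Step 4: Match the two area bounds.* Take $\tau=0$ in (20). With (15) and (16) it gives

$$E(Q-s^2)^2=EQ^2+Es^4-2E[s^2Q]=\tilde O(1/d).$$

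So $E(Q-1)^2=\tilde O(1/d)$, and

$$EQ=E[s^2Q]-E[(s^2-1)(Q-1)]\ge1-\tilde O(1/d).$$

Put $\chi=1+s^2-2Q$. Then $E\chi$ and $E\chi^2$ are $\tilde O(1/d)$. Also $E_i\chi\ge0$ by (15).

The inequality $(Q-s^2)^2\ge0$ reads $Q^2\ge s^2(1-\chi)$. So (15) gives

$$M-I/d\preceq E[\chi\,\zeta\zeta^{\mathsf T}].$$

For symmetric $N$ with $|N|=1$, (16) gives

$$|E_i[\chi\,\zeta\cdot N\zeta]|\le(E_i\chi)\,|M_i|+(E_i\chi^2)^{1/2}\,\tilde O(1/d).$$

Here $|M_i|=\tilde O(d^{-1/2})$. Average over the cells. The positive part of $M-I/d$ thus has norm $\tilde O(d^{-3/2})$ and trace $\tilde O(1/d)$. The negative part has the same trace, because $\operatorname{tr}M=1$.

Now take $\tau=d^{1/4}$. The left side of (20) is at most

$$\tfrac12EQ^2+\tfrac12E\bigl[s^4(1+\tau(\nu\cdot e)^2)\bigr]\le1+\frac\tau{2d}+\tilde O(1/d).$$

This uses (15)–(17) and (19). So (20) gives $e\cdot Me\ge1/d-\tilde O(d^{-5/4})$ for every $e$. The squared norm of the negative part is at most its largest eigenvalue times its trace. This product is $\tilde O(d^{-9/4})$. Hence $|M-I/d|=\tilde O(d^{-9/8})$. $\square$

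## VI. Pressure and the Number of Rules

By (4) and (13), the error is the mean pressure and the number of rules is its moment of order $-d/2$. So we need a reverse Hölder inequality. Inequalities of this type hold for divergence-free elliptic matrix fields with some exponent [16]. We need a large exponent, and a threshold with no further dependence on $d$. The proof follows a function of $T$ along the heat flow, as in [17].

*Lemma 5:* Let $\alpha$ be real and $k=|\alpha|+1$. Let $T$ be a smooth periodic matrix field with $p=\operatorname{tr}T/d>0$. Suppose that

$$|T-pI|\le\frac p{8k},\qquad|\operatorname{div}T|\le Ap.$$

Then integrals over a period cell obey $\int p^\alpha\le C(\int p)^\alpha$. The constant depends only on $\alpha$, $A$, and the period cell.

*Proof:* Run the heat flow $\partial_tT=\Delta T$. It preserves both hypotheses by convexity. Write

$$T=p(I+U),\qquad a=\nabla\log p,\qquad\|f\|^2=\int p^\alpha|f|^2 .$$

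The divergence bound gives $|a+Ua+\operatorname{div}U|\le A$.

Every periodic matrix field $N$ satisfies $\int|\operatorname{div}N|^2\le\int|\nabla N|^2$, by Fourier series. Take $N=p^{\alpha/2}U$ and use $|U|\le1/(8k)$. This gives

$$\|\operatorname{div}U\|\le\|\nabla U\|+\frac{|\alpha|}{8k}\|a\|.$$

So $\|a\|\le\|a\|/8+\|\nabla U\|+A\|1\|$, and hence

$$\|a\|^2\le8\|\nabla U\|^2+8A^2\|1\|^2. \tag{25}$$

Define $\mathcal B(T)=p^\alpha(1-16k^2|U|^2)$. It lies between $\frac34p^\alpha$ and $p^\alpha$. Its Hessian satisfies

$$\begin{aligned}p^{-\alpha}\sum_j\mathcal B''[\partial_jT,\partial_jT]&=\alpha(\alpha-1)(1-16k^2|U|^2)|a|^2\\&\qquad-64k^2(\alpha-1)\sum_ja_j\,U:\partial_jU-32k^2|\nabla U|^2\\&\le k^2|a|^2+8k^2|a||\nabla U|-32k^2|\nabla U|^2\\&\le2k^2|a|^2-16k^2|\nabla U|^2 .\end{aligned}$$

Integration by parts and (25) give

$$\frac d{dt}\int\mathcal B=-\int\sum_j\mathcal B''[\partial_jT,\partial_jT]\ge-16k^2A^2\int p^\alpha\ge-C\int\mathcal B.$$

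So the initial value of $\int\mathcal B$ is at most a constant times its value at time one. At time one the periodic heat kernel lies between two positive constants. So $p$ is then everywhere comparable to its mean, which the flow conserves. $\square$

*Proof of the Theorem:* Choose $d_0$ so that for $d\ge d_0$ Lemma 4 applies and its bound $\tilde O(d^{-9/8})$ is at most $1/(8d^{11/10}+8)$. This choice is absolute. Fix such a $d$ and fix $\varepsilon$ as in Lemma 4.

Lemma 2 gives $\max\lambda\le C_\varepsilon v^{-\theta/d}$. So Lemma 4 applies once $v$ exceeds a constant. For smaller $v$, (4) and (6) give $h\asymp1$, and the claims are immediate.

Lemma 5 with (13) and (4) now gives

$$\int_\Omega h^{2\alpha}\le CD^\alpha\qquad\text{for }|\alpha|\le d^{11/10}. \tag{26}$$

Take $\alpha=-d/2$. Then $v\le CD^{-d/2}$, which is (1).

Any $v$ balls of radius $cv^{-1/d}$ cover at most half the mass if $c$ is small. So every quantizer has error at least $cv^{-2/d}$. Thus $D\asymp v^{-2/d}$, and $D$ is within a constant factor of the minimum.

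Last, restrict (26) to one cell. This gives $R_i^{2\alpha+d}\le Cv^{-2\alpha/d}$. The choices $\alpha=\pm d^{11/10}$ give (2). $\square$

## VII. Learned Fuzzy Systems

Let $\Omega$ be the product of an input box in $\mathbb R^n$ and an output box in $\mathbb R^{d-n}$. Let $\rho$ be the joint density of $(X,Y)$. The target is the conditional mean $f(x)=E[Y\mid X=x]$. It is Lipschitz.

Each vector $m_i=(x_i,y_i)$ gives one rule. The then-part has centroid $y_i$. The rule weight is the probability $w_i$ that the vector wins. The if-part is the fuzzy set $a((x-x_i)/\sigma)$ with $a(x)=(1-|x|^2)_+^2$. The additive system computes

$$F(x)=\frac{\sum_iw_i\,a((x-x_i)/\sigma)\,y_i}{\sum_iw_i\,a((x-x_i)/\sigma)} .$$

*Corollary:* Let $\rho$ be positive and Lipschitz, and let the quantizer be stable. Put $R=\max R_i$ and $\sigma=R^{2/3}$. Then $\sup|F-f|\le CR^{2/3}$ for all large $v$. So $F$ converges uniformly to $f$ in every dimension. For $d\ge d_0$ the error is at most $Cv^{-2(1-\eta)/(3d)}$.

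*Proof:* Lemma 2 gives $R\to0$. Fix $x$. The functions $a((x-X)/\sigma)$ and $a((x-X)/\sigma)Y$ have gradients with Lipschitz constant $C\sigma^{-2}$ on $\Omega$. Expand them about $m_i$ in each cell. The centroid condition removes the linear terms. Only cells of total mass $O(\sigma^n)$ contribute.

So the numerator and denominator of $F$ differ from the expectations of these two functions by $O(\sigma^nR^2/\sigma^2)$. The expectation in the denominator is at least $c\sigma^n$. The ratio of the expectations is an average of $f$ over $B(x,\sigma)$. Thus $|F-f|\le C(\sigma+R^2/\sigma^2)$. The last claim follows from (2). $\square$

The probabilistic reading of fuzzy sets in [1] gives a sharper bound. Let the $i$th rule fire to the degree $\Pr((X,Y)\in V_i\mid X=x)$. Then the output is the conditional mean of the quantized $Y$. It differs from $f$ by at most $R\le Cv^{-(1-\eta)/d}$ when $d\ge d_0$. This system needs the conditional win probabilities as well as the vectors.

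## VIII. Conclusion

Convergence to centroids does not guarantee that clustering learns a function. Stability does, for data with a positive Lipschitz density on a box. In high dimension stability also gives the optimal order of quantization error. No vector needs to test a distant move, and no two vectors need to move together.

The reason is a near equality. A Voronoi tessellation in high dimension needs about $\sqrt2$ times the surface area of round cells with the same radii. Stability allows no more than that. The remaining slack is too small to support the shear that would keep fine and coarse regions in balance.

The theorem has limits. It does not give (1) for $d<d_0$, where we prove only the slower power law of Lemma 2. Its constant may grow with $d$. It concerns equilibria for the full distribution, and it does not assert that a given learning law reaches one from a finite sample. It also does not cover noise-free data on a curved graph.

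## References

[1] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Trans. Comput.*, vol. 43, pp. 1329–1333, 1994.

[2] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inform. Theory*, vol. 28, pp. 139–149, 1982.

[3] P. M. Gruber, "Optimum quantization and its applications," *Adv. Math.*, vol. 186, pp. 456–497, 2004.

[4] R. Choksi and X. Y. Lu, "Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D," arXiv:1806.07591, 2018.

[5] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for $k$-means clustering," *Comput. Geom.*, vol. 28, pp. 89–112, 2004.

[6] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inform. Theory*, vol. 29, pp. 42–47, 1983.

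[7] M. Emelianenko, L. Ju, and A. Rand, "Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$," *SIAM J. Numer. Anal.*, vol. 46, pp. 1423–1441, 2008.

[8] Q. Mérigot, F. Santambrogio, and C. Sarrazin, "Non-asymptotic convergence bounds for Wasserstein approximation using point clouds," arXiv:2106.07911, 2021.

[9] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Ann. of Math.*, vol. 195, pp. 89–206, 2022.

[10] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1152–1159, 1996.

[11] M. A. Ariño and B. Muckenhoupt, "Maximal functions on classical Lorentz spaces and Hardy's inequality with weights for nonincreasing functions," *Trans. Amer. Math. Soc.*, vol. 320, pp. 727–735, 1990.

[12] S. J. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, vol. 68, pp. 193–211, 1999.

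[13] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, pp. 547–563, 2000.

[14] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. Providence, RI: Amer. Math. Soc., 2014.

[15] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, paper no. 4, 2023.

[16] E. B. Fabes and D. W. Stroock, "The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations," *Duke Math. J.*, vol. 51, pp. 997–1016, 1984.

[17] S. Petermichl and A. Volberg, "Heating of the Ahlfors–Beurling operator: Weakly quasiregular maps on the plane are quasiregular," *Duke Math. J.*, vol. 112, pp. 281–305, 2002.
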